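\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\prox}{prox}

\title{A short proof of the linear convergence of the golden ratio algorithm
for equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Hieu's theorem that the golden ratio algorithm converges
$R$-linearly for strongly pseudomonotone, Lipschitz-type equilibrium problems in a Hilbert
space. Once the hypotheses have been applied, the proof consists of one quadratic identity
and one use of the Cauchy--Schwarz inequality. It covers all the original stepsizes and
gives a smaller contraction factor.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
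\section{Introduction}\label{intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Minimization problems, variational inequalities and Nash games can all be written as an
equilibrium problem (EP) for a suitable bifunction \cite{BO1994}. The extragradient method
\cite{FA1997,QMH2008} solves such a problem at the cost of two convex programs per
iteration. The golden ratio algorithm (GRA) needs only one. It was found by Malitsky
\cite{M2020} for variational inequalities and carried over to bifunctions by Vinh
\cite{V2018}. Versions with variable stepsizes are studied in \cite{HSM2019,YLY2022}.

Hieu \cite[Theorem 1]{H2018} proved that GRA converges $R$-linearly when the bifunction is
strongly pseudomonotone and of Lipschitz type. His proof derives an energy inequality for the
iterates $x_n$ and their averages $\bar x_n$, and converts it into a second-order
recurrence. It then factors the recurrence by means of two auxiliary parameters, shows by
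differentiation that a characteristic root is less than one, and transfers the rate from
$\bar x_n$ to $x_n$. Hieu, Strodiot and Muu \cite[Theorem 3.2]{HSM2019} also proceed through
such a recurrence and its roots. For variational inequalities, linear rates of variants of
GRA are known under an error bound \cite{M2020,STV2026} and under strong monotonicity
\cite{KV2025}. Those results concern monotone operators and do not contain Hieu's theorem.
This leads to the following question.

\medskip
\noindent\textbf{Question:} \textit{Can Hieu's theorem be read off directly from a single
step of GRA?}
\medskip

We show that it can. The energy inequality contains a favorable term
$\|x_n-\bar x_n\|^2$, which the rate proofs in \cite{H2018,HSM2019} discard. Strong
pseudomonotonicity supplies a second one, $\|x_n-x^\dagger\|^2$, where $x^\dagger$ is the
solution. By the triangle inequality the two together control $\|\bar x_n-x^\dagger\|^2$, so
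the energy contracts at every step. The second-order recurrence, the auxiliary parameters,
the study of the root and the final transfer all become unnecessary. Moreover, if all points
are measured from $\bar x_n$, the energy inequality itself follows from a single expansion
of squares.

The ingredients have precedents. The energy inequality, and the choice of test points that
leads to it, go back to Malitsky \cite[proof of Theorem 1]{M2020}. In
\cite[Sect.~2.3]{M2020} he also keeps the term $\|x_n-\bar x_n\|^2$ to obtain an eventual
one-step contraction. That argument uses a residual estimate for a Lipschitz operator, an
error bound and a prior convergence theorem, none of which is needed here. Soe, Tam and
Vetrivel \cite[Lemma 2.2]{STV2026} likewise compute with differences between iterates and
averages. Our use of the triangle inequality is familiar from extragradient-type methods for
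strongly monotone operators; see, e.g., \cite{G2019}. The contribution of this note is the
resulting short proof of Hieu's theorem.

Sect.~\ref{pre} fixes the setting. Sect.~\ref{main} contains the algorithm, the theorem and
its proof. Sect.~\ref{example} compares the old and new factors on an example whose exact
rate is known.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{pre}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and
$f:C\times C\to\mathbb R$ is such that, for each $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is
convex and lower semicontinuous.\footnote{The standing assumptions of \cite{H2018} are
printed with the two arguments of $f$ interchanged. The proximal step there, as here,
requires convexity and lower semicontinuity in the second argument. The hemicontinuity
assumed in \cite{H2018} will not be used.} We consider the problem
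\begin{equation}
\text{find } x^\dagger\in C \text{ with } f(x^\dagger,y)\ge 0 \text{ for all } y\in C.
\tag{EP}
\end{equation}
The hypotheses are strong pseudomonotonicity and the Lipschitz-type condition: there are
$\gamma,c_1,c_2>0$ such that, for all $x,y,z\in C$,
\begin{gather}
f(x,y)\ge 0\ \Longrightarrow\ f(y,x)\le-\gamma\|x-y\|^2, \tag{SP}\\
f(x,z)-f(x,y)-f(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2. \tag{LC}
\end{gather}
For a convex lower semicontinuous $g:C\to\mathbb R$, $\lambda>0$ and $z\in H$, we write
$\prox_{\lambda g}(z)$ for the unique minimizer of $\lambda g+\frac12\|\cdot-z\|^2$ on $C$.
We need only its standard optimality condition.

\begin{lemma}\label{prox}
If $p=\prox_{\lambda g}(z)$, then
$\langle p-z,p-y\rangle\le\lambda\,(g(y)-g(p))$ for all $y\in C$.
\end{lemma}
\begin{proof}
Compare $p$ with $p+t(y-p)$, where $0<t\le1$. By minimality and convexity,
$0\le t\lambda(g(y)-g(p))+t\langle p-z,y-p\rangle+\frac{t^2}{2}\|y-p\|^2$.
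Divide by $t$ and let $t\to0$.
\end{proof}

Under (SP) and (LC), problem (EP) has exactly one solution $x^\dagger$; cf.\ \cite{MQ2015}.
This fact is taken as known in \cite{H2018} and is independent of the algorithm. For
completeness, it is verified in Remark~\ref{exist}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The $R$-linear rate of GRA}\label{main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $\varphi=\frac{1+\sqrt5}{2}$, so that $\varphi-1=\varphi^{-1}$ and
$\varphi+\varphi^{-2}=2$.

\begin{algorithm}[GRA \cite{M2020,V2018}]\label{alg}\ \\
\textbf{Initialization:} Take $\bar x_0\in H$, $x_1\in C$ and
$0<\lambda<\dfrac{\varphi}{2(c_1+c_2)}$.\\
\textbf{Iterative steps:} For $n\ge1$, put
\[
\bar x_n=\frac{(\varphi-1)x_n+\bar x_{n-1}}{\varphi},\qquad
x_{n+1}=\prox_{\lambda f(x_n,\cdot)}(\bar x_n).
\]
\end{algorithm}

This range of stepsizes contains the range $0<\lambda<\varphi/(4\max\{c_1,c_2\})$ of
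\cite{H2018}, and it is strictly larger when $c_1\ne c_2$.

\begin{theorem}\label{thm}
Assume {\rm(SP)} and {\rm(LC)}. Then the iterates $x_n$ of Algorithm~\ref{alg} converge
$R$-linearly to $x^\dagger$. More precisely, $\|x_n-x^\dagger\|^2=O(\theta^n)$, where
\[
\theta=\max\left\{1-\frac{\alpha}{\varphi(\alpha+\varphi)},\
\frac{2\lambda c_1}{\varphi-2\lambda c_2}\right\}\in(0,1),\qquad \alpha=2\lambda\gamma.
\]
\end{theorem}

\begin{proof}
The stepsize condition says that $2\lambda c_1<\varphi-2\lambda c_2$. Hence
$\theta\in(0,1)$, and
\[
E_n=\varphi^2\|\bar x_n-x^\dagger\|^2+(\varphi-2\lambda c_2)\|x_n-x_{n-1}\|^2
\]
is nonnegative. Fix $n\ge2$ and put $u=\bar x_n-x^\dagger$, $a=x_n-\bar x_n$ and
$b=x_{n+1}-\bar x_n$. The averaging step gives $x_n-\bar x_{n-1}=\varphi a$ and
$\varphi(\bar x_{n+1}-x^\dagger)=\varphi u+b/\varphi$.

Apply Lemma~\ref{prox} with $(p,y)=(x_{n+1},x^\dagger)$ and with $(p,y)=(x_n,x_{n+1})$, and
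add. Since $f(x^\dagger,x_n)\ge0$, conditions (SP) and (LC) give
\begin{align}
\langle b,u+b\rangle+\varphi\langle a,a-b\rangle
&\le\lambda\big[f(x_n,x^\dagger)-f(x_n,x_{n+1})+f(x_{n-1},x_{n+1})-f(x_{n-1},x_n)\big]
\notag\\
&\le\lambda\big[-\gamma\|u+a\|^2+c_1\|x_n-x_{n-1}\|^2+c_2\|a-b\|^2\big].\label{eq:1}
\end{align}
Twice the left-hand side equals
\[
\|\varphi u+b/\varphi\|^2-\varphi^2\|u\|^2+\varphi\|a-b\|^2+\varphi\|a\|^2,
\]
as one sees by expanding the squares and using $\varphi+\varphi^{-2}=2$. So \eqref{eq:1}
reads
\begin{equation}\label{eq:2}
E_{n+1}+\varphi\|a\|^2+\alpha\|u+a\|^2\le\varphi^2\|u\|^2+2\lambda c_1\|x_n-x_{n-1}\|^2.
\end{equation}
By the Cauchy--Schwarz and triangle inequalities,
\[
\varphi\|a\|^2+\alpha\|u+a\|^2\ge\frac{(\|a\|+\|u+a\|)^2}{1/\varphi+1/\alpha}
\ge\frac{\alpha\varphi}{\alpha+\varphi}\,\|u\|^2,
\]
and therefore \eqref{eq:2} yields $E_{n+1}\le\theta E_n$. Since the right-hand side of
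\eqref{eq:2} is at most $E_n$, it also yields
$\alpha\|x_n-x^\dagger\|^2\le E_n\le\theta^{n-2}E_2$.
\end{proof}

\begin{remark}[The factor is smaller]\label{factor}
The proof in \cite{H2018} bounds the squared error with the factor
$\max\{\epsilon,r\}$. Here $\epsilon\in(4\lambda c_1/\varphi,1)$, and $r$ is the positive
root of $P(t)=t^2-(1-\alpha)t-\alpha/\varphi$. For the stepsizes allowed there,
$\varphi-2\lambda c_2>\varphi/2$, so $2\lambda c_1/(\varphi-2\lambda c_2)<\epsilon$. Next,
let $s=\alpha/(\varphi(\alpha+\varphi))$. Then $\alpha/\varphi^2=s(1+\alpha/\varphi)$, and
\[
P(1-s)=s^2-(1+\alpha)s+\alpha/\varphi^2=s\,(s-\alpha/\varphi^2)<0,
\]
so $1-s<r$. Thus $\theta<\max\{\epsilon,r\}$.
\end{remark}

\begin{remark}[Existence and uniqueness of $x^\dagger$]\label{exist}
We recall the classical argument. Fan's lemma \cite[Lemma 1]{F1961}, applied in the weak
topology, says that weakly compact sets $K(y)\subset H$, $y\in C$, have a common point
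provided that $\operatorname{conv}\{y_1,\dots,y_k\}\subset\bigcup_iK(y_i)$ for every finite
family $y_1,\dots,y_k\in C$. Take
\[
K(y)=\{x\in C: f(y,x)+\gamma\|x-y\|^2\le0\}.
\]
This is a sublevel set of a strongly convex lower semicontinuous function, so it is weakly
compact. If $x\in\operatorname{conv}\{y_1,\dots,y_k\}$, then
$0=f(x,x)\le\max_if(x,y_i)$, and (SP) puts $x$ in some $K(y_i)$. Hence there is a common
point $x^\dagger$, and $f(y,x^\dagger)\le0$ for all $y\in C$. Now (LC) with $x=z=x^\dagger$
gives $f(x^\dagger,y)+(c_1+c_2)\|y-x^\dagger\|^2\ge0$ for all $y\in C$. This means that
$x^\dagger=\prox_{\tau f(x^\dagger,\cdot)}(x^\dagger)$ for $\tau=1/(2c_1+2c_2)$, so
$x^\dagger$ solves (EP) by Lemma~\ref{prox}. Any solution $x'$ satisfies
$0\le f(x',x^\dagger)\le-\gamma\|x'-x^\dagger\|^2$, and so equals $x^\dagger$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A numerical illustration}\label{example}
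%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Take the example $C=H=\mathbb R$, $f(x,y)=x(y-x)$ of \cite[Sect.~2]{H2018}, for which
$\gamma=1$, $c_1=c_2=\frac12$ and $x^\dagger=0$. Algorithm~\ref{alg} becomes
\[
x_{n+1}=(1-\lambda)x_n+\frac{\lambda}{\varphi}\,x_{n-1},\qquad n\ge2.
\]
For generic starting points the squared error therefore decays with the exact asymptotic
factor $\rho^2$, where
$\rho=\frac12\big(1-\lambda+\sqrt{(1-\lambda)^2+4\lambda/\varphi}\,\big)$. The table
evaluates the three closed formulas at $\lambda=\kappa\varphi/2$, with $\epsilon$ replaced
by its infimum $\kappa$.

\begin{center}
\begin{tabular}{lcccc}
\hline
$\kappa$ & $0.3$ & $0.5$ & $0.7$ & $0.9$\\
\hline
Factor $\max\{\kappa,r\}$ from \cite{H2018} & $0.862$ & $0.809$ & $0.773$ & $0.900$\\
Factor $\theta$ from Theorem~\ref{thm} & $0.857$ & $0.794$ & $0.746$ & $0.818$\\
Exact factor $\rho^2$ & $0.847$ & $0.774$ & $0.717$ & $0.673$\\
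\hline
\end{tabular}
\end{center}

In each column $\theta$ lies between the exact factor and the earlier bound, in agreement
with Remark~\ref{factor}. We do not claim that $\theta$ or the range of stepsizes is optimal.

\end{document}
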